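# Compressive Sampling of Random Multitone Signals With Slow Ramps

Claude

*Autonomous unpublished manuscript*

**Abstract**—A pulse-position-modulation (PPM) analog-to-digital converter (ADC) records the time at which each reference ramp first meets the input. When the ramp is slower than the input, troughs of the waveform intercept it, and the input chooses its own sampling times. We prove that compressive sampling remains possible in this regime. The input is a unit-power periodic sum of $s$ tones of comparable amplitudes, with independent uniform phases and independent uniform frequencies in $\{1,\dots,N\}$, where $\operatorname{polylog}N\le s\le N/\operatorname{polylog}N$. For every slope of at least $s\operatorname{polylog}N$, basis pursuit recovers the input with high probability from $s\operatorname{polylog}N$ ramps, each positioned uniformly at random in its own sampling period. In particular, a ramp may last a whole sampling period, which spans $N/(s\operatorname{polylog}N)$ Nyquist intervals. Recovery is exact without noise, and errors below an inverse polylogarithmic level are amplified by at most $\operatorname{polylog}N$. The same holds for a deterministic single-comparator converter, the delta-ramp encoder with a sufficiently small step, at an average pulse rate of $s\operatorname{polylog}N$. The guarantee cannot be extended to all sparse inputs. The logarithmic exponents are large, so the result is asymptotic.

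**Index Terms**—Analog-to-digital conversion, compressive sampling, concentration of measure, pulse-position modulation, signal-dependent sampling, time encoding.

## I. INTRODUCTION

Wireless sensors and biomedical implants need converters whose cost follows the information in a signal rather than its bandwidth. Yenduri *et al.* [1] proposed such a converter by randomizing the ramp positions of the PPM ADC of [2]. A comparator marks the first crossing of each ramp with the input. Each crossing gives a sample, and a sparse spectrum is reconstructed from far fewer samples than the Nyquist rate requires.

The difficulty is that the sampling times depend on the signal. The analysis in [1] treats them as independent of one another and of the Fourier coefficients, although the same input determines them all. In the simulations of [1], a ramp lasts three quarters of a Nyquist interval, so the input can move a sample only a short distance. Such a ramp has a slope, and hence a charging current, proportional to the full bandwidth. If the ramp is slowed down together with the sampling rate, it spans many oscillations of the input. It then stops in the first sufficiently deep trough, and the part of the waveform behind that trough is hidden from every ramp.

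We show that these heavily biased samples suffice for the multitone model tested in [1]. Consider $s$ tones of comparable amplitudes, with random phases and random integer frequencies up to $N$, where $\operatorname{polylog}N\le s\le N/\operatorname{polylog}N$. Theorems 6 and 7 give exact and stable recovery, with high probability, when both the number of ramps and their slope are $s\operatorname{polylog}N$. The slope of the input itself is of order $N$. The decoder is ordinary basis pursuit. The theorems also cover a converter with no randomness, in which a single ramp drops by a small fixed step after each pulse.

Guarantees for random Fourier sampling [3]–[5], including jittered sampling [6], assume times that are independent of the signal. The theory of time encoding allows signal-dependent times, but its classical results control the gaps between them. This is done with a bias that exceeds the input [7] or a ramp that is steeper than the input [8], together with a pulse rate above the Nyquist rate. The sub-Nyquist results of [9], [10] use an analog front end to map the signal into a known narrow band. Algorithms for recovering sparse spectra from zero or level crossings appear in [11], [12], with support from simulations. We know of no earlier proof of stable recovery of an unknown sparse spectrum from nearly linearly many first crossings with slow ramps.

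Section II states the property of the sampling times that we need, and Section III describes the converters. Section IV gives the signal model and establishes that property. Section V treats reconstruction, and Section VI discusses the limits of the result. All proofs are in Appendixes A–H.

## II. COMPRESSIVE SAMPLING

Let $\mathcal T_N$ be the space of trigonometric polynomials $h(t)=\sum_{|f|\le N}\hat h_fe^{2\pi ift}$. The period is $1$ and the Nyquist rate is $2N$. We write $\|h\|_2$ for the norm in $L^2[0,1]$, and call $h$ $k$-sparse if $\hat h$ has at most $k$ nonzero entries. The best $k$-term approximation of $\hat h$ is $\hat h_{(k)}$. Normalized derivatives are written $h_n=(2\pi N)^{-n}h^{(n)}$. Bernstein's inequality gives $\|h_n\|_\infty\le\|h\|_\infty$.

For sampling times $t_1,\dots,t_K$, the measurement matrix is $B=(K^{-1/2}e^{2\pi ift_i})_{i,f}$, so that
$$\|B\hat h\|_2^2=\frac1K\sum_{i=1}^K|h(t_i)|^2 .$$
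Samples taken in troughs give too much weight to the input itself, so we do not aim for the restricted isometry property. We use the one-sided inequality
$$\|h\|_2\le\Gamma\|B\hat h\|_2+\frac{\|\hat h\|_1}{10\sqrt s}\qquad\text{for all }h\in\mathcal T_N. \tag{1}$$
This is a form of the robust null space property [13, Ch. 4]. It implies recovery by $\ell_1$-minimization with noise gain $O(\Gamma)$.

## III. CONVERTER ARCHITECTURES

### A. PPM ADC

A ramp of slope $m>0$ and position $\tau$ is the line $m(t-\tau)$. Its first crossing with a bounded continuous input $z$ is
$$T_z(\tau)=\min\{t\in\mathbb R: m(t-\tau)\ge z(t)\}.$$
A physical ramp running from $-A$ to $A$ gives the same time whenever $\|z\|_\infty<A$. The converter uses $K$ ramps with positions $\tau_i\in[(i-1)/K,i/K]$. It records times $t_i$, equal to $T_z(\tau_i)$ up to timing error, and assigns them the amplitudes $y_i=m(t_i-\tau_i)$. A ramp that lasts a whole sampling period has slope $m=2AK$.

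### B. Random PPM ADC

In the random PPM ADC, the $\tau_i$ are uniform on their intervals and independent of one another and of the input. This is the model analyzed in [1, App. B], where two interleaved comparators handle overlaps between adjacent ramps.

### C. Delta-Ramp Encoder

The delta-ramp encoder [8] has one comparator and one ramp, which drops by a fixed step at every crossing. If the step is $m/K$, each drop moves the reference from the ramp at position $i/K$ to the ramp at position $(i+1)/K$. The pulse times are therefore $T_z(i/K)$, and the average pulse rate is $K$. Equivalently, the device is an integrate-and-fire encoder with input $-z'$ and bias $m$. The analysis in [8] assumes $m>\|z'\|_\infty$, which we do not require.

## IV. RECONSTRUCTION PROBLEM

### A. Signal Model

The input is
$$x(t)=\sum_{j=1}^sa_j\cos(2\pi f_jt+\theta_j),\qquad\sum_ja_j^2=2. \tag{2}$$
The amplitudes $a_j$ are fixed and unknown. The frequencies $f_j$ are uniform on $\{1,\dots,N\}$, the phases $\theta_j$ are uniform on $[0,2\pi)$, and all are independent. Put
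$$\ell=\max\Big\{\log N,\ \sqrt s\max_j|a_j|\Big\}.$$
For comparable amplitudes and large $N$, we have $\ell=\log N$. No lower bound on individual amplitudes is needed. We assume
$$s\ge\ell^C,\qquad\min\{K,m,N\}\ge s\ell^C, \tag{3}$$
where $C$ is a sufficiently large absolute constant. Since $\ell\ge\sqrt2$, this also makes $N$ and $\ell$ large.

### B. Measurement Matrix

The phases in (2) carry too little randomness for a union bound over all $s$-sparse polynomials. We therefore work at a smaller sparsity, about $\gamma^2s$, with $\gamma$ an inverse power of $\ell$. Returning to sparsity $s$ multiplies errors by $\gamma^{-2}$, whereas first-order concentration gives an error of order $\gamma$. We overcome this by weighting the samples with a *signed* function of the level and slope of the input. The weight cancels the low-order dependence of the samples on the input and reduces the error to $\gamma^3$. Signed weights are legitimate because (1) needs only a lower bound on $\sum_i|h(t_i)|^2$. They appear only in the proof.

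Write $C=170C_0$ and set
$$\gamma=\ell^{-C_0},\quad L=1+\frac Nm,\quad p=\frac{\gamma^{150}}L,\quad u=\sqrt{2\log(1/p)},\quad\Delta=\frac{4\ell L}N .$$
We will use troughs below the level $-u$. The length $\Delta$ bounds the distance over which one trough can hide another. From (3),
$$pN\ge\gamma^{-11}s,\qquad1\le u\le\sqrt{2\ell},\qquad\Delta\le1/4. \tag{4}$$
The notation $a\lesssim b$ means $a\le\ell^{O(1)}b$, with an absolute exponent that **does not depend on $C_0$**. An event is *negligible* if it has probability $O(N^{-10})$. Integrals of periodic functions are over one period.

Let $c=(\cos\theta_j,\sin\theta_j)_{j\le s}\in\mathbb R^{2s}$, and define
$$v_0(t)=(a_j\cos2\pi f_jt,\,-a_j\sin2\pi f_jt)_{j\le s},\qquad v_n=(2\pi N)^{-n}v_0^{(n)} .$$
Then $x_n(t)=\langle c,v_n(t)\rangle$. The Euclidean norms $|v_n|$ do not depend on $t$, and $|v_n|^2\le|v_0|^2=2$. A *cell* is one of the $N$ arcs $[i/N,(i+1)/N)$ of the circle $\mathbb R/\mathbb Z$. For a cell $I$ and $d\in\mathbb R^{2s}$, put
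$$M_I(d)=\max_{n\le2}\,\sup_{t\in I}|\langle d,v_n(t)\rangle| .$$

*Lemma 1:* Outside a negligible event, the frequencies have the following properties, where $|t-t'|$ is distance on the circle.

1. For $n,n'\in\{0,1\}$,
$$|\langle v_n(t),v_{n'}(t')\rangle|\le\rho(t-t'):=O(1)\min\Big\{1,\frac1{N|t-t'|}\Big\}+\frac{\ell^2}{\sqrt s}.$$
Also $|v_1|^2\ge0.6$, and $\langle v_0(t),v_0(t')\rangle\le1.92$ whenever $|t-t'|\ge1/(6N)$.
2. For every $d\in\mathbb R^{2s}$ and every set $\mathcal C$ of cells,
$$\sum_{I\in\mathcal C}M_I(d)^2\le\ell^8\big(1+|\mathcal C|/s\big)|d|^2. \tag{5}$$

The proof is in Appendix B. In Lemmas 2–4, we fix frequencies with these properties, and probabilities refer to the phases.

Call $(\psi,q)$ *admissible* if $\psi\ge0$ is a measurable periodic function, not depending on the phases, and
$$\int\psi\le1,\qquad\ell^2\le q\le\gamma^2s,\qquad q\|\psi\|_\infty\le\gamma^{-4}s. \tag{6}$$
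For $b\ge0$, define the trough set $D_b=\{t:x(t)\le-u+b\}$. Its *obstructed* part $O_b$ consists of those $t\in D_b$ for which

- $x_2(t')\le b$ for some $t'\in[t-1/(6N),t]$, or
- $D_b$ meets $[t-\Delta,\,t-1/(6N)]$.

*Lemma 2:* There is a negligible event $\mathcal N$, outside which $\|x\|_\infty\le\ell$, with the following property. For each admissible $(\psi,q)$, outside $\mathcal N$ and an event of probability at most $2e^{-q/13}$,
$$\int_{D_{1/\ell}}\psi\le5p,\qquad\int_{O_{1/\ell}}\psi\lesssim\gamma^3p.$$

The proof is in Appendix C. Next put $X(t)=(x(t),x_1(t))$. The law of this vector does not depend on $t$.

*Lemma 3:* There is a smooth function $F:\mathbb R^2\to\mathbb R$, compactly supported in $(-\infty,-u]\times(-\infty,-1]$, such that
$$\|F\|_{C^5}\lesssim1,\qquad\mathbb EF(X(t))=p,\qquad\mathbb E\,\partial^\alpha F(X(t))=0\quad(1\le|\alpha|\le4).$$

*Lemma 4:* For each admissible $(\psi,q)$, with probability at least $1-e^{-q/13}$,
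$$\Big|\int\psi(t)F(X(t))\,dt-p\int\psi\Big|\lesssim\gamma^3p.$$

These two lemmas are the core of the argument and are proved in Appendixes D and E. The next lemma is deterministic. It adapts the multiscale discretization of Bourgain [14] and Haviv and Regev [15], and is proved in Appendix F.

*Lemma 5:* Let $k=\lfloor\gamma^2s/\ell^4\rfloor$. There are at most $\ell$ families $\mathcal F_\lambda$ and numbers $q_\lambda$ such that $|\mathcal F_\lambda|\le e^{q_\lambda/100}$ and $(\psi,q_\lambda)$ is admissible for all $\psi\in\mathcal F_\lambda$. For every $2k$-sparse $h\in\mathcal T_N$ with $\|h\|_2=1$, there are $\psi_\lambda\in\mathcal F_\lambda$ satisfying, pointwise,
$$\Big||h|^2-16\sum_\lambda\psi_\lambda\Big|\le28\gamma^3(1+|h|^2). \tag{7}$$

We can now state the main result.

**Theorem 6:** There is an absolute constant $C$ with the following property. Let $x$ be as in (2), assume (3), and suppose that either

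(a) the ramp positions are those of the random PPM ADC, or

(b) $K\ge m\ell^C$, and the positions $\tau_i\in[(i-1)/K,i/K]$ are arbitrary.

Then, with probability at least $1-1/N$, we have $\|x\|_\infty\le\ell$ and the following holds. For every continuous disturbance $\xi$ with $\|\xi\|_\infty\le\ell^{-C}$ and all times satisfying $|t_i-T_{x+\xi}(\tau_i)|\le\ell^{-C}/N$, inequality (1) holds with $\Gamma=\ell^C$.

The proof is in Appendix G. The disturbance and the timing errors may depend on the input and on the ramps. With $A=2\ell$, case (a) allows $K=\lceil s\ell^C\rceil$ ramps that each last a whole sampling period. Case (b) includes the delta-ramp encoder with $m=s\ell^C$ and $K=\lceil s\ell^{2C}\rceil$.

## V. RECONSTRUCTION ALGORITHM

Given the pairs $(t_i,y_i)$ and a tolerance $\varepsilon$, basis pursuit [3] computes
$$\tilde z\in\operatorname*{arg\,min}_{h\in\mathcal T_N}\|\hat h\|_1\quad\text{subject to}\quad\frac1K\sum_{i=1}^K|h(t_i)-y_i|^2\le\varepsilon^2. \tag{8}$$
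This convex program uses no knowledge of the frequencies or amplitudes. Its guarantee extends to inputs that contain an arbitrary weak component in addition to (2).

**Theorem 7:** Under the hypotheses of Theorem 6, the following holds on the same event. Let $z=x+w$, where $w\in\mathcal T_N$ is real, and let $\eta\ge0$ satisfy $\|w\|_\infty+\eta\le\ell^{-C}$. Suppose that $z$ is corrupted by a continuous disturbance of size at most $\eta$, and that each crossing is recorded with error at most $\eta/(N+m)$. Then every solution of (8) with $\varepsilon=8\ell\eta$ satisfies
$$\|\tilde z-z\|_2\le\ell^{C+2}\eta+\frac{\|\hat z-\hat z_{(4s)}\|_1}{\sqrt s}.$$
In particular, $\tilde z=z$ if $\eta=0$ and $w$ has at most $s$ tones.

The proof is in Appendix H. For the random PPM ADC with $A=2\ell$, this timing accuracy takes $\log_2(1+N/m)+\log_2(\ell/\eta)+O(1)$ bits per ramp.

## VI. LIMITS AND DISCUSSION

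Some restriction on the input is necessary, and some restriction on the ramp schedule is necessary for (8) to work.

*Proposition 8:*

1. For $1\le n\le N$, there are real $(2n+1)$-sparse $z,z^*\in\mathcal T_N$ with $\|z^*-z\|_\infty=1$, and a continuous $\xi$ with $\|\xi\|_\infty\le(mn/N)^n$, such that $T_z(\tau)=T_{z^*+\xi}(\tau)$ for every $\tau$.
2. Consider the regular PPM ADC with $\tau_i=i/K$, $m=2AK$, $K\le N$ and exact times. Let $z\in\mathcal T_N$ be real, with $\|z\|_2=1$ and $\|z\|_\infty\le A/2$. If $\varepsilon\ge AK/N$, every solution of (8) satisfies $\|\tilde z-z\|_2\ge1-A\|\hat z\|_\infty/2$.

The proof is in Appendix H. By the first part, when $mn\le N/2$ the worst-case noise gain is exponential in the sparsity, whatever the decoder and the number of ramps. In the second part, $s$ distinct equal tones have $\|\hat z\|_\infty=(2s)^{-1/2}$, so reconstruction fails almost completely once $s\gg A^2$. The reason is that a periodic reference waveform itself fits all the samples, with a smaller $\ell_1$-norm than the input.

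Our results have further limitations. The exponent $C$ is large, so they make no numerical prediction for the prototype of [1]. That prototype also shortens the range of ramp positions to avoid overlaps, which case (a) does not cover. The frequencies are assumed to lie on the integer grid. Finally, the comparator and the timer must still resolve a small fraction of a Nyquist interval, and the pulses of the delta-ramp encoder can come in fast bursts.

## VII. CONCLUSION

For random multitone inputs with sufficiently many comparable tones, both the sampling rate and the ramp slope of a time-based converter can scale with the number of tones, up to logarithmic factors. The ramp may be much slower than the signal. The random clock can also be removed, by letting the ramp drop by a small step at each pulse. Practical exponents and off-grid frequencies remain open.

## APPENDIX A
## PROBABILISTIC TOOLS

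*Tails.* For a uniform phase, $\mathbb Ee^{r\cos\theta}\le e^{r^2/4}$. Hence, for $d\in\mathbb R^{2s}$ and $y\ge0$,
$$\mathbb P\{\langle c,d\rangle\le-y\}\le e^{-y^2/|d|^2}. \tag{9}$$
By Bernstein's inequality, the supremum norm of an element of $\mathcal T_N$ is at most twice its maximum modulus on $20N$ equally spaced points. Thus $\{\|x\|_\infty>\ell\}$ is negligible.

*Isoperimetry.* Writing $\theta_j=2\pi\Phi(g_j)$, with $\Phi$ the normal distribution function, makes $c$ a $\sqrt{2\pi}$-Lipschitz image of a standard Gaussian vector. Gaussian isoperimetry [16] shows that if $\mathbb P\{c\in\mathcal A\}\ge1/2$, then
$$\mathbb P\{|c-c'|^2\le q\text{ for some }c'\in\mathcal A\}\ge1-e^{-q/13}. \tag{10}$$

*The Maurey–Pisier inequality* [17]. For a smooth Lipschitz map $M$ into a finite-dimensional normed space, and independent standard Gaussian vectors $g,g'$,
$$\mathbb E\|M(g)-\mathbb EM(g)\|\le\tfrac\pi2\,\mathbb E\|DM(g)[g']\|.$$
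Apply this after composition with the map $g\mapsto c$. Its Jacobian sends $g'$ to a Gaussian vector with covariance at most $2\pi I$. By Jensen's inequality, increasing this covariance to $2\pi I$ can only increase the expected norm. So, for smooth $M$ on $\mathbb R^{2s}$ and a standard Gaussian $g$ independent of $c$,
$$\mathbb E\|M(c)-\mathbb EM(c)\|\le4\,\mathbb E\|DM(c)[g]\|. \tag{11}$$

*The iterated noncommutative Khintchine inequality* ([18]; see [19, Thm. 2.4]). Let $Q$ be a tensor of order five on $\mathbb R^n$. A flattening of $Q$ is a matrix obtained by using $r$ of its indices for the rows and the others for the columns, where $1\le r\le4$. For independent standard Gaussian vectors $g^1,g^2,g^3$, the operator norms satisfy
$$\mathbb E\|Q[g^1,g^2,g^3,\cdot,\cdot]\|\le O(\log^{3/2}2n)\max_{\text{flattenings }Q'}\|Q'\|. \tag{12}$$

*Random Fourier rows* ([4]; see [13, Thm. 12.31]). If $s\ge C'n_0\log^4N$ for a suitable absolute constant $C'$, then with probability at least $1-N^{-\log^3N}$, every set of at most $n_0$ columns of $(s^{-1/2}e^{2\pi if_jn/N})_{j\le s,\,0\le n<N}$ has squared operator norm at most $3/2$.

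## APPENDIX B
## PROOF OF LEMMA 1

With $\delta=t-t'$,
$$\langle v_n(t),v_{n'}(t')\rangle=\sum_ja_j^2(f_j/N)^{n+n'}\cos\big(2\pi f_j\delta+(n-n')\pi/2\big).$$
We have $\sum a_j^4\le2\ell^2/s$. Hoeffding's inequality, applied on a grid of $N^3$ values of $\delta$, shows that this sum is within $\ell^2/\sqrt s$ of its mean for all $\delta$, outside a negligible event.

Summation by parts bounds the mean by $O(\min\{1,1/(N|\delta|)\})$. The mean of $|v_1|^2$ is at least $2/3$. For $n=n'=0$ and $|\delta|\ge1/(6N)$, the mean is at most
$$2\Big|\frac{\sin\pi N\delta}{N\sin\pi\delta}\Big|\le\frac6\pi+o(1)<1.915 .$$
This proves the first part.

For the second part, let $z(t)=\langle d,v_0(t)\rangle$. Every $z_n$ has the form $\operatorname{Re}\sum_jb_je^{2\pi if_jt}$ with $|b|^2\le\ell^2|d|^2/s$. Divide $\mathcal C$ into groups of at most $n_0=\lfloor s/\ell^5\rfloor$ cells and apply the result on random Fourier rows. If $t_I$ is the left endpoint of $I$, then for every $n$,
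$$\sum_{I\in\mathcal C}z_n(t_I)^2\le3\ell^7(1+|\mathcal C|/s)|d|^2 .$$
Taylor's formula gives $\sup_I|z_n|\le\sum_{r\ge0}(2\pi)^r|z_{n+r}(t_I)|/r!$. Minkowski's inequality now gives (5). ∎

We record a consequence. Suppose that $|d|^2\le q\le\gamma^2s$. Call a cell *bad* if $M_I(d)>2\ell^4\gamma$, and note that $2\ell^4\gamma\le1/\ell$. Let $\Sigma$ be the sum of $M_I(d)^2$ over bad cells. Then (5) gives $\Sigma\le\ell^8q+\Sigma/4$, so
$$\sum_{I\text{ bad}}M_I(d)^2\le2\ell^8q,\qquad\#\{\text{bad cells}\}\le q/\gamma^2. \tag{13}$$
Nguyen and Zeitouni [20] combine isoperimetry with a similar count of exceptional intervals to study zeros of random trigonometric polynomials.

## APPENDIX C
## PROOF OF LEMMA 2

*1) Single points.* By (9) and (4), $\mathbb P\{t\in D_{2/\ell}\}\le pe^{2u/\ell}\le2p$. We claim that
$$\mathbb P\{t\in O_{2/\ell}\}\lesssim\gamma^3p. \tag{14}$$
Since $\gamma^3p\ge1/N$, we may assume $\|x\|_\infty\le\ell$. A point $t'$ that causes the obstruction can then be moved to a grid of spacing about $1/(N\ell^3)$ in the same interval, at the price of replacing $2/\ell$ by $3/\ell$.

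An obstruction of the first kind gives $\langle c,v_0(t)+\frac12v_2(t')\rangle\le-u+5/\ell$. Here $\cos2\pi f_j(t-t')\ge1/2$ for every $j$, so $\langle v_0(t),v_2(t')\rangle\le-|v_1|^2/2$. Since $|v_2|\le|v_1|$,
$$|v_0(t)+\tfrac12v_2(t')|^2\le2-|v_1|^2/4\le1.85 .$$

An obstruction of the second kind gives $\langle c,\frac12(v_0(t)+v_0(t'))\rangle\le-u+3/\ell$. By Lemma 1, this vector has squared norm at most $1.96$. Its squared norm is $1+O(1/\ell)$ when $|t-t'|\ge\ell/N$.

By (9), each of the $O(\ell^4)$ grid points within $\ell/N$ of $t$ contributes probability $O(p^{1.02})$. Each of the other $O(\ell^4L)$ grid points contributes $O(p^2)$, because $u^2\le2\ell$. Since $p^{0.02}\le\gamma^3$ and $Lp\le\gamma^3$, we obtain (14).

*2) Troughs.* Let $\psi\ge0$ be bounded and $q\le\gamma^2s$. By Markov's inequality, the phase vectors $c'$ with $\int_{D_{2/\ell}(c')}\psi\le4p\int\psi$ have probability at least $1/2$. By (10), with probability at least $1-e^{-q/13}$, we can write $c=c'+d$ with such a $c'$ and $|d|^2\le q$. Outside the bad cells of $d$, the set $D_{1/\ell}(c)$ is contained in $D_{2/\ell}(c')$. Hence (13) gives
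$$\int_{D_{1/\ell}}\psi\le4p\int\psi+\frac{q\|\psi\|_\infty}{\gamma^2N}. \tag{15}$$
For an admissible pair, this is at most $5p$.

For a cell $I$, let $I^+=I+[0,\Delta]$. Apply (15) to the indicator of each $I^+$, with $q=\ell^2$. Outside a negligible event,
$$|D_{1/\ell}\cap I^+|\lesssim\gamma^{-2}/N\quad\text{for every cell }I. \tag{16}$$
Let $\mathcal N$ be the event that (16) fails or $\|x\|_\infty>\ell$.

*3) Obstructed points.* By (14), Markov's inequality and (10), with probability at least $1-e^{-q/13}$ we can write $c=c'+d$, where $|d|^2\le q$ and $\int_{O_{2/\ell}(c')}\psi\lesssim\gamma^3p$.

Take $t\in O_{1/\ell}(c)$. If $[t-\Delta,t]$ meets no bad cell, then $t\in O_{2/\ell}(c')$. Otherwise $t\in D_{1/\ell}(c)\cap I^+$ for a bad cell $I$. Outside $\mathcal N$, (13), (16), (6) and (4) therefore give
$$\int_{O_{1/\ell}}\psi\lesssim\gamma^3p+\frac{q\|\psi\|_\infty}{\gamma^4N}\le\gamma^3p+\frac{s}{\gamma^8N}\le2\gamma^3p.\qquad∎$$

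## APPENDIX D
## PROOF OF LEMMA 3

The vector $X=X(0)$ is the sum of the independent centered vectors $\zeta_j=(a_j\cos\theta_j,-a_j(f_j/N)\sin\theta_j)$. Its covariance is $\operatorname{diag}(1,\kappa^2)$, where $\kappa^2=|v_1|^2/2\in[0.3,1]$. Let $Y$ be a centered Gaussian vector with this covariance, and let $\varphi$ be its density.

*1) Gaussian comparison.* If $\Psi$ is smooth and compactly supported in $(-\infty,-u]\times\mathbb R$, then
$$|\mathbb E\Psi(X)-\mathbb E\Psi(Y)|\le O(p\ell/\sqrt s)\,\|\Psi\|_{C^3}. \tag{17}$$
To prove this, use Lindeberg's method, replacing the $\zeta_j$ one at a time by Gaussian vectors with the same covariances. At step $j$, let $S$ be the first coordinate of the sum of the other terms. It satisfies $\mathbb Ee^{-uS}\le e^{u^2/2}$, so $\mathbb P\{S\le-u+y\}\le pe^{uy}$.

The Taylor terms through order two cancel. For either version $\zeta$ of the $j$th summand, the remainder is $O(\|\Psi\|_{C^3}|\zeta|^3)$ and vanishes unless $S\le-u+|\zeta|$. Its mean is therefore at most
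$$O(\|\Psi\|_{C^3})\,p\,\mathbb E|\zeta|^3e^{u|\zeta|}=O(\|\Psi\|_{C^3}\,p\,|a_j|^3),$$
since $u|a_j|\le1$. Summing over $j$ proves (17).

*2) A moment matrix.* Put $X^*=(-u-1/\ell,-2)$. Then $\varphi(X^*)$ is between two absolute positive multiples of $p$. Consider the $15\times15$ matrix
$$H^0_{\alpha\beta}=(-1)^{|\alpha+\beta|}\,\partial^{\alpha+\beta}\varphi(X^*)/\varphi(X^*),\qquad|\alpha|,|\beta|\le4 .$$
With $E(y)=\varphi(X^*-y)/\varphi(X^*)$,
$$\frac{\varphi(X^*-y-z)}{\varphi(X^*)}=E(y)E(z)\exp(-y_1z_1-y_2z_2/\kappa^2).$$
Differentiate at $y=z=0$. Leibniz's rule gives $H^0=U\Lambda U^{\mathsf T}$, where $U$ is triangular with unit diagonal, and $\Lambda$ is diagonal with entries $(-1)^{|\alpha|}\alpha!\,\kappa^{-2\alpha_2}$. Thus $|\det H^0|\ge1$. The entries of $H^0$ are $O(u^8)=O(\ell^4)$. By Cramer's rule, $\|(H^0)^{-1}\|\le\ell^{C_1}$ for an absolute constant $C_1$.

*3) Construction of $F$.* Rescale a fixed smooth probability density to obtain a density $\Theta$ supported in the ball of radius $\ell^{-C_1-6}$ about $X^*$. Then $\|\Theta\|_{C^{11}}\lesssim1$. Put
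$$H_{\alpha\beta}=\mathbb E\,\partial^{\alpha+\beta}\Theta(X)/\varphi(X^*).$$
On this ball, the derivatives of $\varphi$ through order nine are $O(\ell^5p)$. Integration by parts and (17) give
$$\|H-H^0\|\le O(\ell^{-C_1-1})+\ell^{O(1)}s^{-1/2}\le\tfrac12\ell^{-C_1}.$$
Hence $\|H^{-1}\|\lesssim1$. Let $P$ solve $HP=(p/\varphi(X^*))e_0$, where $e_0$ is the unit vector at $\alpha=0$. The function $F=\sum_{|\beta|\le4}P_\beta\,\partial^\beta\Theta$ has all the stated properties. ∎

## APPENDIX E
## PROOF OF LEMMA 4

We use the principle that vanishing mean derivatives improve concentration, as in Adamczak and Wolff [21]. Regard
$$Z(c)=\int\psi(t)\,F\big(\langle c,v_0(t)\rangle,\langle c,v_1(t)\rangle\big)\,dt$$
as a smooth function on $\mathbb R^{2s}$. Number the arguments of $F$ by $0$ and $1$. Then
$$D^rZ(c)=\sum_{n_1,\dots,n_r\in\{0,1\}}\int\psi\;\partial_{n_1}\!\cdots\partial_{n_r}F(X)\;v_{n_1}\otimes\cdots\otimes v_{n_r}\,dt. \tag{18}$$
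By Lemma 3, $\mathbb EZ=p\int\psi$ and $\mathbb ED^rZ=0$ for $1\le r\le4$. By (4) and (6),
$$q\|\psi\|_\infty/N\le\gamma^7p. \tag{19}$$

*1) The fifth derivative.* Put $\chi=\psi\mathbf 1_{D_0}$. For $r=5$, the scalar weights in (18) are $\lesssim\chi$ in absolute value. By Lemma 2, $\int\chi\le5p$ outside a negligible event. Assume this bound for now. For $2\le r\le5$, Lemma 1 gives
$$R_r:=\sup_t\int\rho(t-t')^r\chi(t')\,dt'\lesssim\|\psi\|_\infty/N+ps^{-r/2}.$$

Let $\beta_r$ be the largest operator norm of $\int\chi\,WW^{\mathsf T}dt$ over the products $W=v_{n_1}\otimes\cdots\otimes v_{n_r}$ with $n_i\in\{0,1\}$. This matrix has the same norm as the operator on $L^2(\chi\,dt)$ with kernel $\langle W(t),W(t')\rangle$. Schur's test gives $\beta_r\le R_r$ for $r\ge2$.

For $r=1$, take a unit vector $d$. By (5), the $s$ largest values of $M_I(d)^2$ sum to at most $2\ell^8$, so every other value is at most $2\ell^8/s$. Therefore $\beta_1\lesssim\|\psi\|_\infty/N+p/s$.

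Using (19), $q\le s$ and $s^{-1/2}\le\gamma^7$, we obtain
$$q\beta_r\lesssim p\quad(r=1,2),\qquad q\beta_r\le qR_r\lesssim\gamma^7p\quad(r=3,4,5).$$
By Cauchy–Schwarz, a flattening of $D^5Z$ with $r$ row indices has norm $\lesssim\sqrt{\beta_r\beta_{5-r}}$. One of $r$ and $5-r$ is at least three, so this norm is $\lesssim\gamma^3p/q$. Expanding the Hilbert–Schmidt norm gives
$$\|D^5Z\|_{\rm HS}^2\lesssim R_5\int\chi\lesssim\gamma^7p^2/q .$$

On the excluded event, all these norms are $\lesssim1$, because $\int\psi\le1$. That event is negligible and $\gamma^3p/q\ge N^{-2}$. The bounds on the flattenings and on $\|D^5Z\|_{\rm HS}$ therefore also hold in expectation.

*2) Lower derivatives.* Apply (11) repeatedly, each time conditioning on the Gaussian vectors already introduced. The means vanish through order four. Together with (12), this gives
$$\mathbb E\|D^2Z\|\le4^3\,\mathbb E\|D^5Z[g^1,g^2,g^3,\cdot,\cdot]\|\lesssim\gamma^3p/q .$$
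In the same way,
$$\mathbb E|DZ|\le4^4\,\mathbb E\|D^5Z\|_{\rm HS}\lesssim\gamma^3p/\sqrt q,\qquad\mathbb E|Z-\mathbb EZ|\le4\,\mathbb E|DZ|\lesssim\gamma^3p .$$

*3) Concentration.* Let $\mathcal A$ be the set of phase vectors at which each of
$$|Z-\mathbb EZ|,\qquad|DZ|,\qquad\|D^2Z\|,\qquad\int_{D_{1/\ell}}\psi$$
is at most eight times its mean. It has probability at least $1/2$. By (10), with probability at least $1-e^{-q/13}$, we have $c=c'+d$ with $c'\in\mathcal A$ and $|d|^2\le q$. Step 2 gives
$$\big|Z(c')+DZ(c')[d]+\tfrac12D^2Z(c')[d,d]-\mathbb EZ\big|\lesssim\gamma^3p .$$

It remains to integrate the Taylor remainder of $F$ against $\psi$. On a cell $I$, this remainder is $\lesssim\min\{M_I(d)^2,M_I(d)^3\}$.

On cells that are not bad, the remainder is $\lesssim\gamma^3$, and it vanishes outside $D_{1/\ell}(c')$ because of the support of $F$. These cells contribute $\lesssim\gamma^3p$. By (13) and (19), the bad cells contribute $\lesssim q\|\psi\|_\infty/N\le\gamma^7p$. Hence $|Z(c)-\mathbb EZ|\lesssim\gamma^3p$. ∎

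## APPENDIX F
## PROOF OF LEMMA 5

Put $\epsilon=\gamma^3$. Let $\lambda$ run through $1,2,4,\dots$ up to the first power of two that is at least $\sqrt{2k}$. There are at most $\ell$ levels, and $\lambda^2\le8k$.

The $2k$-sparse polynomials of unit norm have an $\epsilon\lambda$-net in the supremum norm whose cardinality has logarithm
$$O\big(k\ell^2\min\{1,(\epsilon\lambda)^{-2}\}\big). \tag{20}$$
For the first bound in (20), choose the support and round the real and imaginary parts of the coefficients to multiples of $\epsilon/(4k)$.

For the second bound, use Maurey's empirical method. The polynomial $h/(2\sqrt k)$ is a convex combination of $0$ and the functions $\pm e^{2\pi ift}$ and $\pm ie^{2\pi ift}$. Average $n$ independent draws from this combination and multiply by $2\sqrt k$. By Hoeffding's inequality on $20N$ equally spaced points, some such average is within $O(\sqrt{k\ell/n})$ of $h$ everywhere. Thus $n=O(k\ell/(\epsilon\lambda)^2)$ suffices, and there are at most $(8N+5)^n$ averages.

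Given $h$, choose net points $h^\lambda$ with $\|h-h^\lambda\|_\infty\le\epsilon\lambda$. Assign each $t$ to the largest $\lambda$ for which $|h^\lambda(t)|>\lambda$, or to $\lambda=1$ if there is none. Let $E_\lambda$ be the set of points assigned to $\lambda$, and put
$$\psi_\lambda=\tfrac1{16}|h^\lambda|^2\mathbf 1_{E_\lambda},\qquad q_\lambda=\gamma^2s\min\{1,(\epsilon\lambda)^{-2}\}.$$

On $E_\lambda$, we have $|h|\le3\lambda$. This follows from $|h^{2\lambda}|\le2\lambda$, or at the top level from $|h|\le\sqrt{2k}$. Hence $|h^\lambda|\le4\lambda$ there. If $\lambda>1$, then also $|h|\ge\lambda/2$ on $E_\lambda$. It follows that
$$\big||h|^2-|h^\lambda|^2\big|\le7\epsilon\lambda^2\le28\epsilon(1+|h|^2)\quad\text{on }E_\lambda,$$
which is (7).

Integrating (7) gives $\int\psi_\lambda\le1$. Moreover $\|\psi_\lambda\|_\infty\le\lambda^2$, $q_\lambda\lambda^2\le\gamma^{-4}s$ and $q_\lambda\ge\gamma^2s/(8k)\ge\ell^2$. So $(\psi_\lambda,q_\lambda)$ is admissible.

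Let $\mathcal F_\lambda$ contain all functions $\psi_\lambda$ obtained in this way. Each is determined by the net points at levels $\lambda'\ge\lambda$. By (20), $\log|\mathcal F_\lambda|=O(q_\lambda/\ell)\le q_\lambda/100$. ∎

## APPENDIX G
## PROOF OF THEOREM 6

Fix frequencies as in Lemma 1, work outside $\mathcal N$, and write $T=T_x$.

*1) Unobstructed points are first crossings.* Define the periodic set
$$V=\{t\in D_0\setminus O_{1/\ell}:x_1(t)\le-1\}.$$
For $t\in V$, the ramp through $(t,x(t))$ has position $\tau(t)=t-x(t)/m$. The height of the input above this ramp is $G(t')=x(t')-x(t)-m(t'-t)$. It satisfies the following bounds.

- For $t'\le t-\Delta$, we have $G(t')\ge m\Delta-2\ell\ge2\ell$.
- On $[t-\Delta,t-1/(6N)]$, we have $x>-u+1/\ell$, so $G\ge1/\ell$.
- On $[t-1/(6N),t]$, the input is convex, so $G(t')\ge2\pi N(t-t')$.
- On $[t,t+1/(4\pi N\ell)]$, Bernstein's inequality gives $x_1\le-1/2$, so $G(t')\le-\pi N(t'-t)$.

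Consequently, for $t\in V$ and every continuous $\xi$ with $\|\xi\|_\infty\le1/(4\ell)$,
$$|T_{x+\xi}(\tau(t))-t|\le\|\xi\|_\infty/(\pi N). \tag{21}$$
In particular, $t\mapsto\tau(t)$ is a bijection from $V$ onto $\{\tau:T(\tau)\in V\}$, and it commutes with integer shifts. On $V$, its derivative is $J(t)=1-x'(t)/m\ge L$.

*2) A signed sampling measure.* Put $\omega=F(X)/(pJ)$ on $V$ and $\omega=0$ elsewhere. Then $\|\omega\|_\infty\lesssim\gamma^{-150}$. Let $\nu$ be $K^{-1}\sum_i\delta_{\tau_i}$ in case (a), and Lebesgue measure on $[0,1]$ in case (b). Define a signed measure $\mu$ on the circle by
$$\int\psi\,d\mu=\int(\psi\omega)(T(\tau))\,d\nu(\tau).$$
Its total variation $|\mu|$ is obtained by replacing $\omega$ with $|\omega|$. We claim that for each admissible pair, outside an event of probability $O(e^{-q/13})$,
$$\int\psi\,d|\mu|\lesssim1,\qquad\Big|\int\psi\,d\mu-\int\psi\Big|\lesssim\gamma^3. \tag{22}$$

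In case (b), the change of variables from Step 1 shows that $\mu$ equals $\mu_0:=p^{-1}\mathbf 1_VF(X)\,dt$. The function $F(X)$ vanishes outside $V\cup O_{1/\ell}$. Lemmas 2 and 4 therefore give (22) for $\mu_0$.

In case (a), condition on an input for which $\mu_0$ satisfies (22). The integrals of $\psi$ against $\mu$ and $|\mu|$ are sums of $K$ independent variables. Their means are the integrals against $\mu_0$ and $|\mu_0|$. Each summand is bounded by $b=\|\psi\|_\infty\|\omega\|_\infty/K$, and the total variance is at most $b\int\psi\,d|\mu_0|\lesssim b$. By (3) and (6),
$$qb\lesssim\gamma^{-154}s/K\le\gamma^{16}.$$
Bernstein's inequality for independent sums bounds both deviations by $\ell^{O(1)}\gamma^8$, with probability at least $1-4e^{-q}$. This proves (22).

*3) Passage to all polynomials.* By a union bound, outside a negligible event, (22) holds for $\psi=1$ and for all functions in Lemma 5. Integrate (7) against $|\mu|$ and absorb the term containing $|h|^2$ on the right. This gives $\int|h|^2d|\mu|\lesssim1$ for every $2k$-sparse $h$ of unit norm. A second use of (7) gives $|\int|h|^2d\mu-1|\lesssim\gamma^3$.

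For general $h\in\mathcal T_N$, put $\|h\|_*=\|h\|_2+\|\hat h\|_1/\sqrt s$. Sort the coefficients by magnitude and split $h$ into blocks $h^{[j]}$ of $k$ coefficients. Then
$$\sum_j\|h^{[j]}\|_2\le\|h\|_2+\|\hat h\|_1/\sqrt k\lesssim\gamma^{-1}\|h\|_* .$$
Any two blocks together use at most $2k$ frequencies. On such a set of frequencies, the preceding estimates bound the operator norms of the two Hermitian forms. Summing over pairs of blocks yields
$$\int|h|^2d|\mu|\lesssim\gamma^{-2}\|h\|_*^2,\qquad\Big|\int|h|^2d\mu-\|h\|_2^2\Big|\lesssim\gamma\|h\|_*^2. \tag{23}$$
All exceptional events have now been specified, and their total probability is at most $1/N$.

*4) The recorded times.* Let $\xi$ and the $t_i$ be as in the theorem. In case (a), put $i(\tau_i)=i$. In case (b), let $i(\tau)$ be the index of the sampling period containing $\tau$. In both cases, each index has $\nu$-mass $1/K$, and $m|\tau-\tau_{i(\tau)}|\le\ell^{-C}$.

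Moving a ramp from $\tau$ to $\tau_{i(\tau)}$ has the same effect as adding a constant of size at most $\ell^{-C}$ to the input. By (21), whenever $T(\tau)\in V$, we therefore have $|t_{i(\tau)}-T(\tau)|\le\gamma^2/N$. Taylor's formula gives
$$|h(t_{i(\tau)})-h(T(\tau))|\le\sum_{n\ge1}\frac{(2\pi\gamma^2)^n}{n!}|h_n(T(\tau))| .$$
Take norms in $L^2(|\omega\circ T|\,d\nu)$. Since $\|h_n\|_*\le\|h\|_*$, the first bound in (23) gives
$$\Big(\int|h|^2d|\mu|\Big)^{1/2}\le\|\omega\|_\infty^{1/2}\|B\hat h\|_2+\ell^{O(1)}\gamma\|h\|_* .$$
The second bound in (23) now yields
$$\|h\|_2\le\ell^{O(1)}\gamma^{-75}\|B\hat h\|_2+\ell^{O(1)}\sqrt\gamma\,\|h\|_* .$$
The implied exponents do not depend on $C_0$. Choose $C_0$ so large that the last coefficient is at most $1/11$ and the first is at most $\gamma^{-76}$. Moving $\|h\|_2/11$ to the left proves (1) with $\Gamma=\gamma^{-170}=\ell^C$. ∎

## APPENDIX H
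## PROOFS OF THEOREM 7 AND PROPOSITION 8

*Proof of Theorem 7:* The sum of $w$ and the disturbance has size at most $\ell^{-C}$, so (1) holds at the recorded times. Since $\|z'\|_\infty\le2\pi N(\ell+1)$,
$$|z(t_i)-y_i|\le\eta+\frac{m+\|z'\|_\infty}{N+m}\,\eta\le8\ell\eta .$$
Thus $z$ is feasible in (8), and $h=\tilde z-z$ satisfies $\|B\hat h\|_2\le16\ell\eta$.

Let $S$ index the $4s$ largest coefficients of $z$, and put $\sigma=\|\hat z-\hat z_{(4s)}\|_1$. Minimality of $\tilde z$ gives $\|\hat h_{S^c}\|_1\le\|\hat h_S\|_1+2\sigma$. Hence $\|\hat h\|_1\le4\sqrt s\,\|h\|_2+2\sigma$. Substituting in (1),
$$0.6\,\|h\|_2\le16\ell^{C+1}\eta+0.2\,\sigma/\sqrt s ,$$
which proves the theorem. ∎

*Proof of Proposition 8:* For the first part, put $f=\lfloor N/n\rfloor$ and
$$z(t)=\cos2\pi ft,\qquad z^*=z+\Big(\frac{1+z}2\Big)^n,\qquad\xi=-\min\{z^*-z,\ (m/2f)^n\}.$$
Since $f\ge N/(2n)$, we have $\|\xi\|_\infty\le(mn/N)^n$.

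Let $t=T_z(\tau)$. The interval $[t-1/f,t]$ contains a minimum of $z$, where the ramp is at most $-1$. Therefore $z(t)\le-1+m/f$. It follows that $z^*+\xi\ge z$ everywhere, with equality at $t$. The two first crossings coincide.

For the second part, consider the triangle wave
$$r(t)=\frac{4A}{\pi^2}\sum_{n\ge1\text{ odd}}\frac{(-1)^{(n-1)/2}}{n^2}\sin2\pi nKt .$$
It equals $m(t-i/K)$ for $|t-i/K|\le1/(4K)$. Every crossing lies in the corresponding interval, because $\|z\|_\infty\le A/2$. Hence $r(t_i)=y_i$ for all $i$.

We have $\|\hat r\|_1=A/2$, and truncating $r$ to degree $N$ changes it by at most $AK/N$. The truncation is feasible in (8), so the coefficients of $\tilde z$ have $\ell_1$-norm at most $A/2$. Therefore
$$\|\tilde z-z\|_2\ge\operatorname{Re}\langle z-\tilde z,z\rangle\ge1-A\|\hat z\|_\infty/2.\qquad∎$$
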